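# Online blind calibration with a fixed sensing matrix: Validity and breakdown of State Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online cal-AMP algorithm of Gabrié, Barbier, Krzakala and Zdeborová calibrates a compressed sensing device from a stream of unknown signals. Its State Evolution (SE) treats successive samples as independent, although they all pass through the same matrix. We ask whether this matters, for a Gaussian matrix and Gauss–Bernoulli or bounded symmetric signals. For regular sign-symmetric channels, such as pure gains, we prove that SE is exact. For additive offsets it is false.

For a family of smooth channels with Gaussian noise, we compute the true learning curve in the limit of large size, then small Gaussian decalibration, then many iterations per sample. It agrees with SE if and only if a miscalibration leaves the mean reading unchanged to first order. Beyond an explicit threshold, it decays as a slower power of the number of samples than SE predicts. In the same limit, a corrected online algorithm removes this slowdown, and attains the offline Bayes-optimal error whenever message passing is optimal for the calibrated device.

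## 1 Introduction

Blind calibration estimates the gains or offsets of sensors from measurements of unknown signals [2]. In compressed sensing it has been approached by convex optimization [3] and by an Approximate Message Passing (AMP) algorithm called cal-AMP [4, 5]. Gabrié and co-authors [1] introduced an *online* version, in which each sensor keeps a posterior on its own calibration variable and uses it as the prior for the next sample. They wrote a State Evolution for a general channel and confirmed it numerically for gains.

That construction is modelled on the streaming AMP of Manoel and co-authors [6], whose SE is proved using a new, independent matrix for each mini-batch. A sensing device, however, has only one matrix. The calibration error left by past samples is correlated with it, and no Onsager term of online cal-AMP accounts for this. Does the algorithm notice that the matrix never changes?

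We obtain the following answers, for a Gaussian matrix and Gauss–Bernoulli or bounded symmetric signals.

- In Section 2 we show that the exact dynamics contains mean fields that are absent from SE. They vanish for regular sign-symmetric channels, which proves the SE of [1] for the gain model tested there.
- In Section 3 we solve the dynamics for a family of smooth channels with Gaussian noise, at small decalibration and with many iterations per sample. We also give a corrected online algorithm. When calibrated AMP is Bayes-optimal, it matches in this limit a lower bound valid for all offline estimators.
- In Section 4 we locate a phase where this learning curve decays with an anomalous exponent. For Gaussian offsets of any variance, we prove a polynomial slowdown in that phase, along a subsequence of sample sizes. Under the same optimality assumption, we show that SE for offsets predicts an error that no estimator can reach.

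The underlying mechanism is classical in fixed dimension. Stochastic approximation with step $1/k$ slows down when the restoring force has an eigenvalue below $1/2$ [7], and using the full Fisher matrix restores efficiency [8, 9]. Our contribution is to identify the relevant operator in high dimension and to prove that it governs both cal-AMP and the optimal error.

Functions act on vectors coordinatewise. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. The letter $C$ denotes constants that may change from line to line.

## 2 Online cal-AMP revisited

### 2.1 Model and algorithm

The matrix $W\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/N)$ entries, and $M/N\to\alpha\in(0,\infty)$. Sample $k$ is
$$y_k=g_0(z_k,s,\epsilon_k),\qquad z_k=Wx_k .$$
The signals $x_k$, the calibration vector $s$ and the noises $\epsilon_k$ are independent of each other and of $W$, with i.i.d. entries. The noise is $\mathcal N(0,\Delta)$ and $s$ is sub-Gaussian. The signal prior is either Gauss–Bernoulli, $\rho\,\mathcal N(0,1)+(1-\rho)\delta_0$, or symmetric with bounded support and variance $\rho$. In both cases $\rho>0$.

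Let $f(R,\Sigma)$ be the posterior mean of $x$ given $R=x+\mathcal N(0,\Sigma)$, and let $\mathrm{mmse}(\Sigma)$ be its mean squared error. The function $f$ is odd in $R$. For $\Sigma$ in a compact subset of $(0,\infty)$, its first three $R$-derivatives are bounded and $|\partial_\Sigma f|+|\partial_\Sigma\partial_Rf|\le C(1+|R|)$.

Let $Z(y|\omega,V,u)$ be the likelihood of a reading when $z\sim\mathcal N(\omega,V)$ and $s=u$. Each sensor holds a prior $p^{(k)}$, initially the true one. On sample $k$, online cal-AMP starts from $\hat x^0=0$, $V^0=\rho$, $g^{-1}=0$ and runs, for $t=0,\dots,T$,
$$
\begin{aligned}
\omega^t&=W\hat x^t-V^tg^{t-1}, & g^t&=\partial_\omega\log\textstyle\int Z(y_k|\omega^t,V^t,u)\,p^{(k)}(du),\\
1/\Sigma^t&=-\alpha\,\mathrm{av}(\partial_\omega g^t), & R^t&=\hat x^t+\Sigma^tW^\top g^t,\\
\hat x^{t+1}&=f(R^t,\Sigma^t), & V^{t+1}&=\Sigma^t\,\mathrm{av}(\partial_Rf(R^t,\Sigma^t)).
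\end{aligned}\tag{1}
$$
It then sets $p^{(k+1)}\propto Z(y_k|\omega^T,V^T,\cdot)\,p^{(k)}$, whose mean is the estimate $\hat s_k$. We write $\mathrm{MSE}_k=\lim_N|\hat s_k-s|^2/M$.

This is the usual scalar-variance form of the algorithm: $W_{\mu i}^2$ is replaced by $1/N$, and $\mathrm{av}$ is the almost sure limit of the average over coordinates. We call the channel *regular* if $0<\Sigma^t<\infty$ and the following maps are polynomially bounded: $g_0$, the posterior means, $g^t$, and the first derivatives of $g^t$ in $(z,\omega)$. The gain channel $y=(z+\epsilon)/s$ of [1], with $s$ uniform on a compact positive interval, is regular.

### 2.2 Thermodynamic limit with a reused matrix

**Limit spaces.** Let a probability space $\Omega_x$ carry one coordinate of every signal, and let $\Omega_y$ carry one coordinate of $s$ and of every noise vector. We call these variables the data. Alternately adjoining independent isonormal processes to the two spaces gives linear isometries
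$$G_x:L^2(\Omega_x)\to L^2(\Omega_y),\qquad G_y:L^2(\Omega_y)\to L^2(\Omega_x),$$
whose ranges consist of centred, jointly Gaussian variables independent of the data. As in the Fock space models of free probability, set
$$\mathsf W=G_x+\alpha^{-1/2}G_y^*,\qquad \mathsf W^\top=\alpha\mathsf W^*=\alpha^{1/2}G_y+\alpha G_x^*,\qquad \mathsf K=\mathsf W\mathsf W^\top .$$
The spectrum of $\mathsf K$ lies in $[0,\lambda_+]$, where $\lambda_+=(1+\sqrt\alpha)^2$. We use the following extension of the Bayati–Montanari theorem [10].

**Master theorem** (Yang [11, Theorem 2.10 and Appendix F]). *Build finitely many vectors from the data by a fixed sequence of multiplications by $W$ or $W^\top$ and of polynomially bounded coordinatewise maps. The average of any polynomially bounded function of their coordinates converges almost surely to its expectation over the variables built in the same way with $\mathsf W$ and $\mathsf W^\top$.*

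In [11] the limit of $Wv$ is written as $G_xv+\sum_jq_j\,\mathbb E[\partial v/\partial(\alpha^{1/2}G_yq_j)]$, with a sum over the earlier products $W^\top q_j$. By Stein's lemma that sum equals $\alpha^{-1/2}G_y^*v$. Except in Section 3.5, we work with the limit variables.

**Conditioning.** Give $s$ the label $0$ and $(x_k,\epsilon_k)$ the label $k$. For a set $A$ of labels, let $\mathcal F_A$ be the smallest pair of $\sigma$-fields that contains these data and is stable under $G_x$ and $G_y$. Write $\mathbb E_A$ for the conditional expectation.

On $\Omega_y$, the field $\mathcal F_A$ is generated by its data and by $G_xL^2(\mathcal F_A)$. Hence $\mathcal F_A$, the remaining data, and the family $\{G_xv:\mathbb E_Av=0\}$ are mutually independent. The same holds on $\Omega_x$. It follows that $\mathbb E_A$ commutes with $G_x$, $G_y$ and their adjoints, and therefore with $\mathsf W$ and $\mathsf W^\top$.

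While sample $k$ is processed, we take $A=\{0,\dots,k-1\}$, called the past, and write $\bar v=\mathbb E_Av$ and $\tilde v=v-\bar v$. The two parts of $\hat x^t$ are denoted $\bar x^t$ and $\tilde x^t$. We drop the index $k$ when possible.

**Lemma 1.** *For a regular channel,*
$$z=G_xx,\qquad \tilde\omega^t=G_x\tilde x^t,\qquad \tilde R^t=\Sigma^t\big(\alpha\,\mathbb E[\partial_zg^t]\,x+\alpha^{1/2}G_y\tilde g^t\big),\tag{2}$$
*and these variables are independent of the past. With the odd function $F_t(u)=\mathbb Ef(u+\tilde R^t,\Sigma^t)$, the mean fields satisfy*
$$\bar\omega^t=\mathsf W\bar x^t-V^t\bar g^{t-1},\qquad \bar R^t=\bar x^t+\Sigma^t\mathsf W^\top\bar g^t,\qquad \bar x^{t+1}=F_t(\bar R^t).\tag{3}$$

*Proof.* Since $G_y^*x=0$, we have $z=G_xx$. Suppose that $\tilde\omega^t=G_x\tilde x^t$, as holds at $t=0$. Then $g^t$ is a function of $z$, $\tilde\omega^t$, $\epsilon$ and the past. Stein's lemma, applied to $\langle g^t,G_xv\rangle$ with $\bar v=0$, gives
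$$G_x^*\tilde g^t=\mathbb E[\partial_zg^t]\,x-\tilde x^t/(\alpha\Sigma^t).$$
Substituting in (1) yields the formula for $\tilde R^t$. Stein's lemma then gives $G_y^*\tilde x^{t+1}=\alpha^{1/2}V^{t+1}\tilde g^t$, so $\tilde\omega^{t+1}=G_x\tilde x^{t+1}$. Equations (3) are the conditional expectations of (1). ∎

### 2.3 State Evolution for symmetric channels

The Bayes-optimal online SE of [1] is
$$\hat m^t=\mathbb E(g^t)^2,\qquad V^{t+1}=\mathrm{mmse}\big(1/(\alpha\hat m^t)\big).\tag{4}$$
Here $\hat m^t$ and the error on $s$ are computed as if the pairs $(z,\omega)$ of different samples were independent of each other and of $s$. Each pair has $\omega\sim\mathcal N(0,\rho-V)$ and $z|\omega\sim\mathcal N(\omega,V)$, with its own value of $V$.

Call a channel *sign-symmetric* if there is an involution $\iota$ of the readings such that $p_{\rm out}(\iota y|-z,s)=p_{\rm out}(y|z,s)$, for an $\iota$-invariant reference measure. For pure gains, $\iota y=-y$.

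**Theorem 1.** *For a regular sign-symmetric channel, the online SE gives the exact limiting errors on $x_k$ and $s$, for every $k$ and $T$.*

*Proof.* We argue by induction on $(k,t)$. Suppose that earlier samples have the law assumed in (4). Suppose also that $\bar x^t=\bar g^{t-1}=0$ and $\langle x,\hat x^t\rangle=\|\hat x^t\|^2=\rho-V^t$. By Lemma 1, $(z,\omega^t)=(G_xx,G_x\hat x^t)$ is independent of the past and has the assumed law.

The map $(y,\omega^t)\mapsto(\iota y,-\omega^t)$ preserves the conditional law given the past and changes the sign of $g^t$. Thus $\bar g^t=0$, and (3) gives $\bar R^t=\bar x^{t+1}=0$.

Moreover, $p^{(k)}$ is the true conditional law of $s$ given the earlier pairs $(y,\omega^T)$. Therefore $g^t$ is the conditional mean of $(z-\omega^t)/V^t$ given those pairs and $(y,\omega^t)$. Stein's lemma and the information identity give $\mathbb E\partial_zg^t=\mathbb E(g^t)^2=-\mathbb E\partial_\omega g^t$. By (2), $R^t=x+\mathcal N(0,\Sigma^t)$. Hence $\hat x^{t+1}=\mathbb E[x|R^t]$ and $V^{t+1}=\mathrm{mmse}(\Sigma^t)$, which closes the induction. ∎

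## 3 Learning curves and a corrected algorithm

### 3.1 Setting and results

We now take $\Delta>0$ and consider sensors whose reading $y$ solves
$$y+s\,\psi(y)=w,\qquad w=z+\epsilon .\tag{5}$$
Here $\psi\not\equiv0$ is $C^3$, with $\psi',\psi'',\psi'''$ bounded. The variable $s$ is $\mathcal N(0,\sigma^2)$ conditioned on $|s|<a=1/(2\|\psi'\|_\infty)$. Offsets correspond to $\psi=1$ and $a=\infty$, and gains to $\psi(y)=y$. Note that $|\psi(y)|\le2|\psi(w)|$. We have
$$Z(y|\omega,V,u)=(1+u\psi'(y))\;\mathcal N\big(y+u\psi(y);\,\omega,\Delta+V\big).$$
This is log-concave in $u$, so all posterior variances are at most $\sigma^2$ by the Brascamp–Lieb inequality. These channels are regular. The score in $u$ at $u=0$ is
$$\ell(y,\omega,V)=\psi'(y)-\psi(y)\,\frac{y-\omega}{\Delta+V},$$
and we write $\ell_k=\ell(y_k,\omega^T,V^T)$.

**Parameters.** The SE of the calibrated device is
$$V_0=\rho,\qquad \Lambda_t=\Delta+V_t,\qquad \Sigma_t=\Lambda_t/\alpha,\qquad V_{t+1}=\mathrm{mmse}(\Sigma_t),\qquad \phi_t=V_{t+1}/\Sigma_t .$$
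The sequence $V_t$ decreases. From now on $V,\Lambda,\phi$ denote the limits. We have $0<\phi<\min(1,\alpha)$, because $\mathrm{mmse}(\Sigma)<\Sigma$ and $\phi=\alpha V/\Lambda$. For $w\sim\mathcal N(0,\rho+\Delta)$, put
$$\psi_0=\mathbb E\psi(w),\qquad J=\mathbb E\psi'(w)^2+\frac{\mathbb E\psi(w)^2}{\Lambda},\qquad \kappa=\frac{\psi_0^2}{\Lambda J}\in[0,1].$$
Define $J_T$ like $J$, with $\Lambda_T$ in place of $\Lambda$. To first order, a miscalibration $s$ shifts the mean reading by $-s\psi_0$. Finally, let
$$h_\infty(\lambda)=\frac{\Delta+V}{\Delta+\lambda V/(1-\phi)},\qquad h=1-\kappa+\kappa h_\infty .\tag{6}$$
We write $\mathbb E_\lambda$ for the average over the limiting Marchenko–Pastur law of $WW^\top$. The proofs will show that $J\,h(WW^\top)$ plays the role of the Fisher matrix of one sample, whereas cal-AMP acts as if it were $J$ times the identity. This suggests the following algorithm, which stores one number per sensor and uses $O(T)$ matrix–vector products per sample.

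> **Algorithm 1: Corrected online calibration**
>
> *Initialize* $\check s_0=0$. For $k=1,2,\dots$:
>
> 1) Run (1) for the calibrated channel on the corrected readings $y_k+\check s_{k-1}\psi(y_k)$.
>
> 2) Let $c_k(\lambda)$ be the degree-$T$ Chebyshev interpolant on $[0,\lambda_+]$ of $\sigma^2/(1+kJ\sigma^2h(\lambda))$.
>
> 3) Update the estimate: $\check s_k=\check s_{k-1}+c_k(WW^\top)(\ell_k-J_T\check s_{k-1})$.

**Theorem 2.** *Consider the channel (5) and fix $\tau>0$. Let $N\to\infty$, then $\sigma\to0$ with $k=\lfloor\tau/(J\sigma^2)\rfloor$, and then $T\to\infty$. The ratio $\mathrm{MSE}_k/\sigma^2$ converges to*
$$
\begin{aligned}
\mathcal E_{\rm SE}(\tau)&=\frac1{1+\tau}&&\text{in the online SE},\\
\mathcal E_{\rm cal}(\tau)&=\mathbb E_\lambda\,\frac{h\,(1+\tau)^{-1}+(h-1)(1+\tau)^{-2h}}{2h-1}&&\text{for online cal-AMP},\\
\mathcal E_{\rm opt}(\tau)&=\mathbb E_\lambda\,\frac1{1+\tau h}&&\text{for Algorithm 1}.
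\end{aligned}
$$
*The second integrand is extended by continuity at $h=1/2$. If $\psi_0=0$, the three curves coincide. Otherwise $\mathcal E_{\rm SE}<\mathcal E_{\rm opt}<\mathcal E_{\rm cal}$.*

For the lower bound we assume that AMP is Bayes-optimal on the calibrated device:
$$\lim_N\tfrac1N\,\mathbb E\big|x-\mathbb E[x\,|\,Wx+\epsilon,W]\big|^2=V.\tag{A}$$
By [12, 13], this holds whenever $V$ is the unique global optimizer of the replica potential, and in particular when the calibrated SE has only one fixed point.

**Theorem 3.** *For the channel (5), assume (A). Let $\mathrm{MMSE}_k$ be the lower limit, as $N\to\infty$, of the least value of $\mathbb E|\hat s-s|^2/M$ over all estimators $\hat s(W,y_1,\dots,y_k)$. With $k=\lfloor\tau/(J\sigma^2)\rfloor$,*
$$\liminf_{\sigma\to0}\mathrm{MMSE}_k/\sigma^2\ge\mathcal E_{\rm opt}(\tau).$$
*For offsets, $\mathrm{MMSE}_k\ge\sigma^2\mathcal E_{\rm opt}(kJ\sigma^2)$ for every $k$ and $\sigma$.*

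Under (A) and in this limit, working online therefore costs nothing, provided that Algorithm 1 is used.

### 3.2 The calibrated run

**Seeds.** Call $q\in L^2(\Omega_y)$ a *seed* if $G_x^*q=0$, and call $v\in L^2(\Omega_x)$ a seed if $G_y^*v=0$. The data are seeds. Seeds correspond to the divergence-free variables of orthogonal AMP [14, 15]. For seeds $q,q',v,v'$ and any polynomial $P$,
$$\langle q,P(\mathsf K)q'\rangle=\langle q,q'\rangle\,\mathbb E_\lambda P,\qquad \langle\mathsf Wv,P(\mathsf K)\mathsf Wv'\rangle=\langle v,v'\rangle\,\mathbb E_\lambda[\lambda P],\qquad \langle q,P(\mathsf K)\mathsf Wv\rangle=0.\tag{7}$$
Indeed, $G_x^*G_x$ and $G_y^*G_y$ are identities. So $\mathsf W$ and $\mathsf W^\top$ move one step up or down the chain $q,\ G_yq,\ G_xG_yq,\dots$, with coefficients that do not depend on the seed. The same holds for the chain of $v$. Every element of a chain after the first is Gaussian and orthogonal to all seeds. This gives (7) with universal constants, which are identified by taking Gaussian vectors independent of $W$.

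**A linear recursion.** Given a source $e$ and forcings $n^t$, consider
$$r^t=e-\mathsf W\xi^t+\frac{\phi_{t-1}}\alpha r^{t-1},\qquad U^t=\xi^t+\frac1\alpha\mathsf W^\top r^t,\qquad \xi^{t+1}=\phi_tU^t+n^{t+1},\tag{8}$$
with $r^{-1}=0$ and $\xi^0=n^0$. There are polynomials $h_t$ and $P_{t,j}$ such that
$$r^t=h_t(\mathsf K)e+\sum_{j\le t}P_{t,j}(\mathsf K)\mathsf Wn^j .\tag{9}$$

We claim that $h_t\to h_\infty$ uniformly on $[0,\lambda_+]$. Without forcing, $\xi^t=\mathsf W^\top p_t(\mathsf K)e$, where
$$\binom{p_{t+1}}{h_{t+1}}=\phi_t\begin{pmatrix}1&1/\alpha\\-\lambda&(1-\lambda)/\alpha\end{pmatrix}\binom{p_t}{h_t}+\binom01 .$$
The matrix has determinant $1/\alpha$, and its trace has modulus at most $1+1/\alpha$. Its spectral radius is thus at most $\max(1,1/\alpha)<1/\phi$. By compactness the recursion converges uniformly to its fixed point, whose second component is $h_\infty$.

**The calibrated iterates.** A subscript $\circ$ marks the run of calibrated AMP on $w_k$. Put $\xi_\circ^t=\hat x_\circ^t-x$, $r_\circ^t=w-\omega_\circ^t$ and $U_\circ^t=R_\circ^t-x$. The proofs of Lemma 1 and Theorem 1 apply to this run for any set $A$ not containing $k$. The run is therefore independent of $\mathcal F_A$, and
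$$r_\circ^t=\epsilon-G_x\xi_\circ^t,\qquad U_\circ^t=\alpha^{-1/2}G_yr_\circ^t .$$
In particular $r_\circ^t\sim\mathcal N(0,\Lambda_t)$ is independent of $\omega_\circ^t$. These variables solve (8) with source $\epsilon$ and forcings $\zeta^0=-x$, $\zeta^{t+1}=\xi_\circ^{t+1}-\phi_tU_\circ^t$. By Stein's lemma, each $\zeta^t$ is a seed.

**Lemma 2.** *The score $\ell_\circ=\ell(w,\omega_\circ^T,V_T)$ is centred, and $\ell^\perp=\ell_\circ+\psi_0r_\circ^T/\Lambda_T$ is a seed. As $T\to\infty$, $r_\circ^T$ converges in $L^2$, and*
$$\langle\ell_\circ,P(\mathsf K)\ell_\circ\rangle\to J\,\mathbb E_\lambda[hP]\quad\text{for every continuous }P .$$

*Proof.* Gaussian integration by parts in $r_\circ^T$ gives
$$\mathbb E\ell_\circ=0,\qquad \|\ell_\circ\|^2=J_T,\qquad \mathbb E\partial_\omega\ell_\circ=-\mathbb E\partial_y\ell_\circ=\psi_0/\Lambda_T .$$
Both mean partial derivatives of $\ell^\perp$ therefore vanish. So $\ell^\perp$ is a seed orthogonal to $\epsilon$, and $\|\ell^\perp\|^2=J_T-\psi_0^2/\Lambda_T$. By (7) and (9), it is orthogonal to every $P(\mathsf K)r_\circ^T$.

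We next recall the known martingale property of Bayes-optimal AMP. Suppose that $\langle\xi_\circ^j,\xi_\circ^t\rangle=V_t$ for $j\le t$. Then the differences $R_\circ^j-R_\circ^t$ are independent of $(x,R_\circ^t)$. Hence $\hat x_\circ^{t+1}=\mathbb E[x|R_\circ^0,\dots,R_\circ^t]$, and the property passes to $t+1$.

It follows that $\|\xi_\circ^j-\xi_\circ^t\|^2=V_j-V_t$, so $\xi_\circ^t,r_\circ^t,\zeta^t$ have limits $\xi,r,\zeta$. The seed $\zeta$ has $\|\zeta\|^2=V(1-\phi)$. The fixed point of (8) gives
$$\frac{\epsilon-\mathsf W\xi}\Delta=\frac r\Lambda,\qquad r=h_\infty(\mathsf K)\Big(\epsilon-\frac{\mathsf W\zeta}{1-\phi}\Big).\tag{10}$$
By (7), $\langle r,P(\mathsf K)r\rangle=\Lambda\,\mathbb E_\lambda[h_\infty P]$. Adding the contribution of $\ell^\perp$ proves the claim. ∎

### 3.3 Response to a miscalibration

Let $\hat s^t$ and $\Gamma^t$ be the posterior mean and variance at iteration $t$, with the current reading included. In Algorithm 1 they are $\check s_{k-1}$ and $0$. Put $\Lambda^t=\Delta+V^t$, $r^t=\Lambda^tg^t$ and $\pi^t=\psi(y)(\hat s^t-s)$. Then (1) becomes
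$$
\begin{gathered}
r^t=w-\omega^t+\pi^t=\pi^t+\epsilon+\mathsf W(x-\hat x^t)+\frac{V^t}{\Lambda^{t-1}}r^{t-1},\\
R^t=\hat x^t+\frac{\Sigma^t}{\Lambda^t}\mathsf W^\top r^t,\qquad \frac1{\Sigma^t}=\frac\alpha{\Lambda^t}\Big(1-\frac{\mathbb E[\Gamma^t\psi(y)^2]}{\Lambda^t}\Big).
\end{gathered}\tag{11}
$$

**Lemma 3.** *Suppose that $\|\pi^j\|\le\eta$ and $\Gamma^j\le\eta$ for $j\le t$, where $t\le T$ and $\eta$ is small. Then:*

*(i) all scalars and variables of (1), up to $\hat x^{t+1}$, $V^{t+1}$ and $\omega^{t+1}$, are within $C\eta$ of their calibrated counterparts;*

*(ii) the mean fields $(\bar r^j,\bar R^j,\bar x^j)$ have norm at most $C\eta$. Up to errors of norm $C\eta^2$, they solve (8) with source $\bar\pi^j$ and forcings*
$$n^0=0,\qquad |n^{j+1}|\le C\min(|\bar R^j|,|\bar R^j|^2).$$

*Proof.* Part (i) follows by induction on $j$ from (11), the boundedness of $\mathsf W$ and the derivative bounds on $f$. It bounds the mean fields, since those of the calibrated run vanish.

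Now take conditional expectations in (11), and set $n^{j+1}=F_j(\bar R^j)-F_j'(0)\bar R^j$. The function $F_j$ is odd with bounded first and second derivatives, which gives the bound on $n^{j+1}$. By (i), $F_j'(0)$ and the scalar coefficients in (11) are within $C\eta$ of those in (8). ∎

### 3.4 Proof of Theorem 2

Fix $T\ge1$ and $\tau$. Constants may depend on them, but not on $\sigma$ or on $k\le\tau/(J\sigma^2)$. We write $\mathcal O(\sigma^j)$ for a variable whose $L^p$ norm is at most $C_p\sigma^j$ for every finite $p$.

For cal-AMP, define $c_k=\sigma^2/(1+kJ_T\sigma^2)$ and $\check s_k=c_k\sum_{l\le k}\ell_l$. Both algorithms then obey
$$\check s_k=\check s_{k-1}+c_k(\mathsf K)(\ell_k-J_T\check s_{k-1}),\qquad |c_k|\le C\sigma^2 .\tag{12}$$

**The linear process.** We compare $\check s_k-s$ with the process defined by $e'_0=-s$ and
$$e'_k=e'_{k-1}+c_k(\mathsf K)\big(\ell_{k\circ}-H_T(\mathsf K)e'_{k-1}\big),\qquad H_T=J_T-\frac{\psi_0^2}{\Lambda_T}(1-h_T).\tag{13}$$
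Since $\ell_{k\circ}$ is orthogonal to the past, $\|e'_k\|^2\le(1+C\sigma^2)\|e'_{k-1}\|^2+C\sigma^4$. Thus $\|e'_k\|\le C\sigma$. Moreover, for any fixed polynomial $P$,
$$P(\mathsf K)e'_k=\mathcal O(\sigma),\qquad \mathsf W^\top P(\mathsf K)e'_k=\mathcal O(\sigma).\tag{14}$$

To see this, expand along the chains of Section 3.2. The first variable is a Gaussian plus an orthogonal linear combination of the seeds $s,\epsilon_l,\ell_l^\perp$. The second is a Gaussian plus an orthogonal linear combination of the seeds $\zeta_l^0,\dots,\zeta_l^T$. The blocks indexed by $l$ are i.i.d., centred and of fixed dimension, and have all moments. Equivalence of norms on each block and the Marcinkiewicz–Zygmund inequality then bound each $L^p$ norm by $C_p$ times the $L^2$ norm.

Put $d_k=\check s_k-s-e'_k$. Assume inductively that $\|d_l\|\le\sigma$ and $|V^T-V_T|\le\sigma$ for all samples $l<k$. Write $e'=e'_{k-1}$, and write
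$$X\approx Y\quad\text{if}\quad\|X-Y\|\le C(\|d_{k-1}\|+\sigma^2).$$

**Posterior mean.** For cal-AMP, the posterior at iteration $t$ has density $e^{\Psi(u)}$ on $|u|<a$, with $\Psi''\le-\sigma^{-2}$. Let $\ell^t=\ell(y,\omega^t,V^t)$, and let $V_{(l)}$ be the variance used for sample $l$. Differentiating gives
$$c_k\Psi'(u)=v-u+Du+O(u^2),$$
where
$$v=c_k\Big(\sum_{l<k}\ell_l+\ell^t\Big),\qquad D=c_k\sum_{l\le k}\Big(J_T-\psi'(y_l)^2-\frac{\psi(y_l)^2}{\Delta+V_{(l)}}\Big).$$
The summands of $D$ with $l<k$ are i.i.d. centred variables up to $\mathcal O(\sigma)$, and the last one is $\mathcal O(1)$. Hence $D=\mathcal O(\sigma)$.

Keep the readings fixed and regard the posterior mean as a function $\mathcal M(v)$. Its derivative is the variance divided by $c_k$, so $\mathcal M$ is $C$-Lipschitz. Integration by parts gives $\int u\Psi'e^\Psi\ge-1$. Together with $u\Psi'(u)\le uv/c_k-u^2/\sigma^2$, this gives $\int u^2e^\Psi\le C(v^2+\sigma^2)$. The identity $\int(1-u^2/a^2)\Psi'e^\Psi=2\mathcal M(v)/a^2$ then yields
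$$|\mathcal M(v)-v|\le C(|D|+\sigma+|v|)(\sigma+|v|).\tag{15}$$

Apply (15) at $s+e'=\mathcal O(\sigma)$ and use the Lipschitz bound. We obtain the pointwise estimate
$$|\hat s^t-s-e'|\le C|d_{k-1}|+C\sigma^2|\ell^t|+\mathcal O(\sigma^2),\tag{16}$$
which is immediate for Algorithm 1.

Recall that $|\psi(y)|\le C(1+|w|)$, that $w$ is independent of $d_{k-1}$ and $\bar\omega^t$, and that $\tilde\omega^t$ is Gaussian. As long as $\|\omega^t\|\le C$, we thus have $\|(1+|w|)\ell^t\|\le C$, and so
$$\pi^t\approx\psi(w)e'.\tag{17}$$
By induction on $t$, Lemma 3 applies with $\eta=C\sigma$, and (17) holds for all $t\le T$.

**Mean fields.** By (17), $\bar\pi^t\approx\psi_0e'$. Let $U'^t$ be given by (8) with source $\psi_0e'$ and no forcing. By (14), $U'^t=\mathcal O(\sigma)$. The elementary inequality
$$\min(|u|,u^2)\le2|u-u'|+4u'^2\tag{18}$$
bounds the forcings of Lemma 3 by $\|n^{t+1}\|\le C(\|\bar R^t-U'^t\|+\sigma^2)$. Induction on $t$ gives $\bar R^t\approx U'^t$ and $\bar r^t\approx\psi_0h_t(\mathsf K)e'$. Consequently
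$$\bar\omega^T=\bar\pi^T-\bar r^T\approx\omega':=\psi_0(1-h_T(\mathsf K))e',\qquad \omega'=\mathcal O(\sigma).\tag{19}$$

**Scalar parameters.** Let $\delta$ denote the difference from the calibrated run, and let $\mathbb E_\circ=\mathbb E_{\{k\}}$. This conditional expectation annihilates $s$ and the $\ell_{l\circ}$ with $l<k$, and hence also $e'$. So (17) gives $\mathbb E_\circ\pi^t\approx0$.

By (2), $\delta R^t-\bar R^t$ is a multiple of $x$ plus an independent Gaussian. Its norm is at most $C\sigma$, so it is $\mathcal O(\sigma)$. Thus $\delta R^t\approx\mathcal O(\sigma)$. If $\Sigma^t\approx\Sigma_t$, Taylor's formula and (18) give
$$F(R^t,\Sigma^t)\approx F(R_\circ^t,\Sigma_t)+\partial_RF(R_\circ^t,\Sigma_t)\,\delta R^t\qquad\text{for }F\in\{f,\partial_Rf\}.\tag{20}$$

Suppose that $V^j\approx V_j$ for $j\le t$, that $\mathbb E_\circ\delta\hat x^t\approx0$ and that $\mathbb E_\circ\delta r^{t-1}\approx0$. Then (11) gives successively $\Sigma^t\approx\Sigma_t$, $\mathbb E_\circ\delta r^t\approx0$ and $\mathbb E_\circ\delta R^t\approx0$. Since $R_\circ^t$ is $\mathcal F_{\{k\}}$-measurable, (20) carries the hypothesis to $t+1$. In particular,
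$$V^T\approx V_T,\qquad \langle x,\delta\hat x^T\rangle\approx0.\tag{21}$$

**Closing the recursion.** We have $y=w-s\psi(w)+\mathcal O(\sigma^2)$, and $\ell$ is affine in $\omega$. Also $\psi(y)(\bar\omega^T-\omega')\approx0$, because $w$ is independent of the past. Therefore
$$\ell_k\approx\ell_{k\circ}+s\,\mathcal I_k+\frac{\psi(w)}{\Lambda_T}\big(\omega'+\tilde\omega^T-\omega_\circ^T\big),\qquad \mathcal I_k=-\psi(w)\,\partial_y\ell(w,\omega_\circ^T,V_T).$$
Integration by parts gives $\mathbb E\mathcal I_k=J_T$. The Gaussian variable $\tilde\omega^T-\omega_\circ^T$ is $\mathcal O(\sigma)$, and its covariance with $w$ is $\langle x,\delta\hat x^T\rangle\approx0$. By Stein's lemma and (19),
$$\bar\ell_k-J_T\check s_{k-1}\approx-H_T(\mathsf K)e',\qquad \|\tilde\ell_k-\ell_{k\circ}\|\le C\sigma .$$

Subtract (13) from (12). Since $\tilde\ell_k-\ell_{k\circ}$ is orthogonal to the past,
$$\|d_k\|^2\le\big(\|d_{k-1}\|+C\sigma^2(\|d_{k-1}\|+\sigma^2)\big)^2+C\sigma^6\le(1+C\sigma^2)\|d_{k-1}\|^2+C\sigma^6 .$$
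Hence $\|d_k\|\le C\sigma^2$, and $|V^T-V_T|\le C\sigma^2$ by (21). For small $\sigma$ this closes the induction on $k$. With (16), we conclude that $\mathrm{MSE}_k=\|e'_k\|^2+O(\sigma^3)$ for both algorithms.

**Performance analysis.** Let $\Phi_l=\prod_{l<j\le k}(1-c_jH_T)$. By orthogonality and (7),
$$\|e'_k\|^2=\|s\|^2\,\mathbb E_\lambda\Phi_0^2+\sum_{l=1}^k\langle\ell_\circ,(c_l\Phi_l)^2(\mathsf K)\,\ell_\circ\rangle .$$
Divide by $\sigma^2$. As $\sigma\to0$, the products and the Riemann sum converge uniformly in $\lambda$. Then let $T\to\infty$, using Lemma 2 and the uniform convergence $H_T\to Jh$. The limit is $\mathbb E_\lambda E(\tau,\lambda)$, where
$$\partial_\tau E=-2chE+c^2h,\qquad E(0,\lambda)=1 .$$
For cal-AMP, $c=1/(1+\tau)$, and the solution is the integrand of $\mathcal E_{\rm cal}$. For Algorithm 1, $c=1/(1+\tau h)$, and the solution is $E=c$.

In the SE (4), the bound $\Gamma^t\le\sigma^2$ gives $V^T=V_T+O(\sigma^2)$ for every sample. Its independent Gaussian pairs can thus be coupled to calibrated ones so that $\ell_l=\ell_{l\circ}+s\mathcal I_l+\mathcal O(\sigma^2)$. By (15),
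$$\hat s_k-s=c_k\Big(\sum_{l\le k}\ell_{l\circ}-s/\sigma^2\Big)+\mathcal O(\sigma^2).$$
The squared norm is $c_k(1+o(1))$, which gives $\mathcal E_{\rm SE}$.

It remains to compare the curves. If $\psi_0=0$, then $h=1$ and they coincide. Otherwise $h$ is strictly decreasing. Lemma 2 with $P=1$ gives $\mathbb E_\lambda h=1$, so $\mathcal E_{\rm SE}<\mathcal E_{\rm opt}$ by Jensen's inequality. The difference $Q$ between the integrands of $\mathcal E_{\rm cal}$ and $\mathcal E_{\rm opt}$ starts at zero and solves
$$\partial_\tau Q=-\frac{2hQ}{1+\tau}+h\Big(\frac1{1+\tau}-\frac1{1+\tau h}\Big)^2 .$$
It is therefore positive wherever $h\ne1$. ∎

### 3.5 Proof of Theorem 3

We use the method of van Trees [16] at finite $N$. The vector $g^*=\mathbb E[\epsilon|w,W]/\Delta$ is minus the gradient of the log-density of $w$ given $W$. By (5), the exact score of one sample with respect to $s$ is
$$\ell^*=\frac{\psi'(y)}{1+s\psi'(y)}-\psi(y)g^* .$$
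Let $\chi(s)=1-s^2/a^2$ and $S=\chi'(s)-\chi(s)s/\sigma^2+\chi(s)\sum_{l\le k}\ell_l^*$. Since $\chi$ vanishes at $\pm a$, integration by parts in $s$ gives $\mathbb E[(\hat s-s)S^\top|W]=(\mathbb E\chi)\,\mathrm{Id}$.

Put $B=b(WW^\top)$ with $b=\sigma^2/(1+\tau h)$, and expand $\mathbb E|\hat s-s-BS|^2\ge0$. The scores are centred and independent given $(s,W)$, so
$$\mathbb E|\hat s-s|^2\ge2(\mathbb E\chi)\,\mathbb E\operatorname{tr}B-\mathbb E\big[(\chi'-\chi s/\sigma^2)^2\big]\,\mathbb E\operatorname{tr}B^2-k\,\mathbb E|B(\chi\ell^*)|^2 .\tag{22}$$

The coordinates of $w$ and $g^*$ have moments of all orders, bounded uniformly in $N$. Hence $\chi\ell^*=\psi'(w)-\psi(w)g^*+O(\sigma)$ in $L^2$, coordinate by coordinate.

By (A) and Pythagoras' theorem, $\mathbb E|\hat x_\circ^T-\mathbb E[x|w,W]|^2/N\to V_T-V$. Truncate the factor $\psi(w)$ at a large level, and replace $g^*$ by $(w-W\hat x_\circ^T)/\Delta$. The mean square errors vanish when $N$, then $T$, then the truncation level tend to infinity.

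The master theorem applies to the resulting vector, after uniform approximation of $b$ by polynomials on $[0,\lambda_++1]$. Expectations converge as well, since the AMP iterates are bounded in norm by $|x|+|\epsilon|$ times a polynomial in $\|W\|_{\rm op}$. Equation (10) and Lemma 2 therefore give
$$\lim_N\tfrac1M\,\mathbb E\big|B(\psi'(w)-\psi(w)g^*)\big|^2=J\,\mathbb E_\lambda[b^2h].$$

Inserting this in (22), we find
$$\mathrm{MMSE}_k\ge\mathbb E_\lambda\big[2b-b^2(1+\tau h)/\sigma^2\big]+o(\sigma^2)=\sigma^2\mathcal E_{\rm opt}(\tau)+o(\sigma^2).$$
For offsets, $\chi=1$ and $\ell^*=-g^*$ exactly, so the choice $\tau=kJ\sigma^2$ leaves no error term. ∎

## 4 Offset and gain calibration

### 4.1 The slow phase

The minimum of $h$ is reached at the upper edge of the spectrum, and equals
$$\theta=h(\lambda_+)=1-\kappa+\kappa\,\frac{\alpha(1-\phi)}{(\sqrt\alpha+\phi)^2}.\tag{23}$$

**Corollary.** *As $\tau\to\infty$, the curves of Theorem 2 satisfy $\mathcal E_{\rm opt}\sim\mathbb E_\lambda[1/h]/\tau$ and, for some $A_0>0$,*
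$$\mathcal E_{\rm cal}(\tau)\sim\begin{cases}\tau^{-1}\,\mathbb E_\lambda\big[h/(2h-1)\big]&\text{if }\theta\ge1/2,\\[2pt] A_0\,\tau^{-2\theta}(\log\tau)^{-3/2}&\text{if }\theta<1/2.\end{cases}$$

*Proof.* The Marchenko–Pastur density vanishes like a square root at $\lambda_+$, and $h'(\lambda_+)<0$ when $\kappa>0$. The case $\theta<1/2$ follows from Laplace's method at $\lambda_+$. The other statements follow from dominated convergence. ∎

**Offsets.** Here $\kappa=1$. Take Gauss–Bernoulli signals, and take $\alpha$ above the noiseless AMP threshold $\alpha_{\rm CS}=\sup_\Sigma\mathrm{mmse}(\Sigma)/\Sigma$. As $\Delta\to0$ we have $V\to0$, and $\phi\to\rho$ by [17]. Thus
$$2\theta\to\frac{2\alpha(1-\rho)}{(\sqrt\alpha+\rho)^2}.$$
For $\rho=0.3$ and $\alpha=0.6$, the exponent is about $0.73$, where SE predicts $1$. If $\rho>\sqrt5-2$, every $\alpha\in(\alpha_{\rm CS},1]$ is in the slow phase at small enough noise.

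**Gains.** Suppose that the gains also multiply a known background $z_0$, so that a sensor reads $(z_0+z+\epsilon)/(1+s)$. After subtracting $z_0$, this is (5) with $\psi(y)=y+z_0$, and
$$\kappa=\frac{z_0^2}{z_0^2+\rho+2\Delta+V}.$$
Any nonzero background thus invalidates SE. As the background grows, $\theta$ tends to its value for offsets.

### 4.2 Offsets of arbitrary size

We now take $\psi=1$ and keep $\sigma$ fixed. The posteriors are Gaussian with a common variance $\Gamma_k$. With $e_k=\hat s_k-s$, sample $k$ gives
$$\pi^t=e_{k-1}-\frac{\Gamma_{k-1}}{\Lambda^t}r^t,\qquad e_k=\pi^T,\qquad \Sigma^t=\frac{\Lambda^t+\Gamma_{k-1}}\alpha,\qquad \frac1{\Gamma_k}=\frac1{\Gamma_{k-1}}+\frac1{\Lambda^T}.\tag{24}$$

In SE the error equals $\Gamma_k$, and $V^T\to V_T$ as $k\to\infty$. SE thus predicts $k\,\mathrm{MSE}_k\to\Delta+V_T$. Under (A), however, Theorem 3 gives
$$\liminf_k k\,\mathrm{MMSE}_k\ge\Delta+\frac V{1-\phi}>\Delta+V .$$
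For large $T$ and $k$, SE therefore predicts an error that no estimator can reach, whatever the value of $\sigma$. The next result does not need (A).

**Theorem 4.** *Consider Gaussian offsets and let $\beta>\max(2\theta,1/2)$. For all sufficiently large $T$ and every $\sigma>0$, online cal-AMP satisfies*
$$\limsup_{k\to\infty}k^\beta\,\mathrm{MSE}_k=\infty .$$
*In particular, if $\theta<1/2$, it misses the rate $1/k$ by a power of $k$ along a subsequence.*

*Proof.* Since $\theta<1$, we may assume that $\nu=\beta/2<1$. For large $T$ there is an interval $I$ of positive Marchenko–Pastur mass on which $0<h_T\le\theta'$, for some $\theta'<\nu$. Suppose, for a contradiction, that $\|e_k\|\le Ck^{-\nu}$.

By (24) and the bound on $\partial_Rf$, the $\Lambda^t$ are bounded uniformly in $k$. Hence $\Gamma_k\le C/k$. By induction on $t$, Lemma 3 applies for large $k$ with $\eta=Ck^{-\nu}$. It gives $\gamma_k:=\Gamma_{k-1}/\Lambda^T\sim1/k$ and $\bar\pi^t=e_{k-1}+O(k^{-2\nu})$. By (9),
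$$e_k=(1-\gamma_kh_T(\mathsf K))e_{k-1}-\gamma_k\Big(\sum_jP_{T,j}(\mathsf K)\mathsf Wn^j+O(k^{-2\nu})\Big)-\gamma_k\tilde r^T .\tag{25}$$

Let $\Pi$ project onto the closed span of the variables $(1_IP)(\mathsf K)\epsilon_l$, over all $l$ and all polynomials $P$. This projection commutes with $\mathsf K$ and with conditioning on the past.

For a unit vector $q$ in its range, $\mathsf W^\top P_{T,j}(\mathsf K)q$ lies in the range of $G_y$, so it is Gaussian with bounded variance. Choose $p\in(1,2)$ with $p\nu>1/2$, which is possible because $\nu>1/4$. Since $|n^j|\le C|\bar R^{j-1}|^p$, Hölder's inequality gives
$$\|\Pi P_{T,j}(\mathsf K)\mathsf Wn^j\|\le C\|\bar R^{j-1}\|^p\le Ck^{-p\nu}.$$

The term $\Pi\tilde r^T$ is orthogonal to the past. It is within $Ck^{-\nu}$ of $\Pi r_\circ^T=(1_Ih_T)(\mathsf K)\epsilon_k$, whose norm is a positive constant by (7). For $Y_k=\|\Pi e_k\|$ and large $k$, equation (25) thus gives
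$$Y_k^2\ge(1-2\theta'\gamma_k)Y_{k-1}^2-Ck^{-1-p\nu}Y_{k-1}+c_*k^{-2},\qquad c_*>0 .$$

Fix $\theta''\in(\theta',\nu)$. Young's inequality bounds the middle term by $(\theta''-\theta')Y_{k-1}^2/k+Ck^{-1-2p\nu}$. Since $2p\nu>1$, for large $k$ we get
$$Y_k^2\ge(1-2\theta''/k)Y_{k-1}^2+\tfrac12c_*k^{-2}.$$
Hence $\liminf_k k^{\theta''}Y_k>0$, which contradicts $Y_k\le Ck^{-\nu}$. ∎

## 5 Conclusion

For symmetric signals, reusing the sensing matrix is harmless when the channel is sign-symmetric, which explains the agreement observed in [1]. When a miscalibration of the form (5) shifts the mean reading, errors along the leading singular directions of $W$ are partly mistaken for signal. Online cal-AMP corrects them more slowly than its own variances assume. At small decalibration we obtained the resulting learning curve exactly, together with a preconditioner that recovers the offline optimum under (A).

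Some questions remain open. At fixed decalibration, Theorem 4 is only a lower bound along a subsequence, and it reaches the exponent $2\theta$ only when $\theta\ge1/4$. We have not proved a matching upper bound. We have also not treated signal priors with nonzero mean, or matrices other than Gaussian ones.

## References

[1] M. Gabrié, J. Barbier, F. Krzakala, L. Zdeborová. Blind calibration for compressed sensing: State evolution and an online algorithm. arXiv:1910.00285.

[2] L. Balzano, R. Nowak. Blind calibration of sensor networks. IPSN, 2007.

[3] R. Gribonval, G. Chardon, L. Daudet. Blind calibration for compressed sensing by convex optimization. arXiv:1111.7248.

[4] C. Schülke, F. Caltagirone, F. Krzakala, L. Zdeborová. Blind calibration in compressed sensing using message passing algorithms. arXiv:1306.4355.

[5] C. Schülke, F. Caltagirone, L. Zdeborová. Blind sensor calibration using approximate message passing. arXiv:1406.5903.

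[6] A. Manoel, F. Krzakala, E. W. Tramel, L. Zdeborová. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705.

[7] V. Fabian. On asymptotic normality in stochastic approximation. Ann. Math. Statist. 39, 1968.

[8] S. Amari. Natural gradient works efficiently in learning. Neural Computation 10, 1998.

[9] M. Opper. A Bayesian approach to on-line learning. In *On-line Learning in Neural Networks*, Cambridge University Press, 1998.

[10] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory 57, 2011.

[11] G. Yang. Tensor Programs III: Neural matrix laws. arXiv:2009.10685.

[12] G. Reeves, H. D. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. IEEE Trans. Inf. Theory 65, 2019.

[13] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS 116, 2019.

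[14] J. Ma, L. Ping. Orthogonal AMP. IEEE Access 5, 2017.

[15] K. Takeuchi. A unified framework of state evolution for message-passing algorithms. ISIT, 2019.

[16] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 1995.

[17] Y. Wu, S. Verdú. MMSE dimension. IEEE Trans. Inf. Theory 57, 2011.
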